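# Healing of fluctuations to all orders: stretched exponential error scaling of trained neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotskoff and Vanden-Eijnden argued that training reduces the error of a network with $n$ units from the Monte Carlo scale $n^{-1/2}$ to the scale $n^{-1}$. We prove that for standard analytic activations on the sphere of $\mathbb R^d$ the error falls below every power of $n$. With independent initialization and both layers trained in the mean field scaling, gradient descent has error at most $Ct^{-1/2}+\exp(-n^{\kappa})$ at all times $t$, where $\kappa=1/(4d+25)$. This holds for every target with a smooth integral representation once the amplitude of the kernel exceeds a constant independent of $n$. It also holds at any amplitude for which the limiting density does not degenerate. Stochastic gradient descent reaches the same accuracy with batches of size one and a constant step independent of $n$. Lower bounds show that the exponent of $t$ is optimal and that $\kappa$ is optimal up to an absolute factor.

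## 1 Introduction

Neural networks are now a common way to represent known functions of many variables. In this use data can be generated at will, so the main question is how accurate a network of a given size becomes when it is trained. Approximation theory describes the best choice of parameters. For analytic activations on the sphere, very high accuracy is possible even with fixed inner weights [11]. Such results do not show that gradient descent attains this accuracy when all parameters move.

Guarantees for trained networks are much weaker. In the kernel scaling, algebraic approximation rates are known [12], and polylogarithmic width suffices for classification with a margin [13]. In the mean field scaling the motion of the parameters does not vanish as the width grows, and the analysis has to remain nonlinear.

**Parameters as particles**—Training a wide network can be described by a transport equation for the distribution of its parameters [1, 2, 3, 4]. Under suitable conditions, a limit of this flow is a global minimizer if the limit exists [3, 5]. Local convergence with a rate has been proved for ReLU networks of infinite width [9], and for nondegenerate sparse minimizers [10]. Rotskoff and Vanden-Eijnden [1] derived, by a formal expansion, that the error at width $n$ is $o(n^{-\xi})$ for every $\xi<1$ at times much larger than $\log n$.

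**Asymptotic error of gradient descent**—The closest rigorous results assume that the loss $\ell(t)$ of the infinite network decays quickly. If $\int t\sqrt{\ell}\,dt<\infty$, Chen et al. [6] show that the fluctuations of order $n^{-1/2}$ vanish in time average, with the limit $n\to\infty$ taken first. Glasgow and Bruna [7] bound the distance between the finite and infinite networks uniformly in time. Up to logarithms, they obtain $n^{-1/6}$ if $\int\sqrt\ell\,dt<\infty$, and $n^{-1/2}$ if $\int t^2\sqrt\ell\,dt<\infty$. For slower decay, the distance can be as large as a negative power of $\log n$ [8].

For analytic kernels we prove that the error reaches $\exp(-n^\kappa)$ (Proposition 3.2). The weakest of the integrability conditions above is sufficient. So is an explicit condition on the target and the initialization, which covers cases where these conditions all fail.

**The role of noise**—To approach the error $n^{-1}$ by stochastic gradient descent (SGD), the argument of [1] takes the ratio of step size to batch size of order $n^{-2}$. We show that a constant ratio is enough to reach $\exp(-n^\kappa)$ (Proposition 4.1). That SGD noise dies out with the residual was observed in [1], and was quantified for linear models in [19].

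**Method**—Up to time $e^{ak}$, for a constant $a$, the dynamics acts essentially on spherical harmonics of degree at most $k$. We show that training over such a period performs one smoothed Newton step, and we chain these steps as in the Nash–Moser scheme [15]. The number of derivatives lost is proportional to the number used, a situation studied in [16]. For SGD, we control the 2-variation of the trajectory in place of its length, using ideas of Young [17] and Davie [18].

**Key assumptions**—Inputs and inner weights lie on the sphere, labels are exact, and every SGD step uses fresh data. The dimension is fixed. Unlike [7], we require analyticity and do not track how constants depend on $d$. We do not prove convergence for an arbitrary target at an arbitrary amplitude.

## 2 Parameters as particles

Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\omega$ be its uniform probability measure. We approximate $f:\mathbb S\to\mathbb R$ by

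$$f_n(x)=\frac1n\sum_{i=1}^nc_i\varphi(x,y_i),\qquad \varphi(x,y)=\sigma(x\cdot y),\qquad z_i=(c_i,y_i)\in Z=\mathbb R\times\mathbb S. \tag{1}$$

The loss is $\ell=\frac12\|f_n-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$ for a probability measure $\mu$. By the Funk–Hecke formula, the integral operator with kernel $\varphi$ on $L^2(\omega)$ multiplies harmonics of degree $l$ by a number $\lambda_l$.

**Assumption 2.1** *We have $\mu\ge c_0\omega$ for some $c_0>0$. The activation $\sigma$ is real analytic on $[-1,1]$. There are $b>0$ and $q\in[1,2)$ such that, for each $l$, either $\lambda_l=0$ or $|\lambda_l|\ge e^{-b(1+l)^q}$.*

Gaussian radial basis functions and the tanh, logistic and softplus activations satisfy the conditions on $\sigma$ (Section 5). Below, $m$ is an integer depending only on $d$ and $q$, fixed in Sec. S1.

**Assumption 2.2** *The target is $f=\int\varphi(\cdot,y)g(y)\,d\omega(y)$ with $g\in C^m(\mathbb S)$. The initial parameters are independent, with a smooth density $\rho_{\rm in}$ relative to $dc\,d\omega$. This density and its derivatives are $O(e^{-\beta|c|})$ for every $\beta$, and $\rho_{\rm in}(0,y)>0$ for all $y$.*

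For example, the $c_i$ may be Gaussian and the $y_i$ uniform. Both assumptions are in force throughout.

## 3 Gradient descent

The dynamics of [1] is the gradient flow of $n\ell$:

$$\dot c_i=-U_t(y_i),\qquad \dot y_i=-c_i\nabla U_t(y_i),\qquad U_t(y)=\int r_t(x)\varphi(x,y)\,d\mu(x). \tag{2}$$

Here $r_t=f_n(t)-f$ and $\nabla$ is the gradient on $\mathbb S$. The infinite network is $f_0(t)=\int c\,\varphi(\cdot,y)\,d\rho_t$, where

$$\partial_t\rho_t=\partial_c(U_t\rho_t)+\nabla\cdot(c\nabla U_t\,\rho_t),\qquad\rho_0=\rho_{\rm in}, \tag{3}$$

and $U_t$ is now computed from $r_t=f_0(t)-f$.

We call the problem *regular* if at least one of the following holds.

- **(R1)** $\|g-\int c\rho_{\rm in}\,dc\|_{C^m}\le\varepsilon_0$, where $\varepsilon_0>0$ is a constant, provided by the proof, that depends only on $d,\sigma,\mu,\rho_{\rm in}$.
- **(R2)** For some constant $C$ and some sequence of times tending to infinity, $|\nabla^i\rho_t|\le Ce^{-3|c|}$ for $0\le i\le m$, and $\int\rho_t(c,y)\,dc\ge1/C$ for all $y$. The derivatives here are taken on $Z$.
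- **(R3)** $\int_0^\infty\|f_0(t)-f\|\,dt<\infty$.

Condition (R1) assumes nothing about the trajectory. Condition (R2) is a quantitative form of the premise in [1] that the density stays smooth and positive, and it does not presuppose convergence. Condition (R3) is the decay hypothesis of [7]. All proofs are in the supplementary material.

### 3.1 Law of large numbers

**Proposition 3.1 (LLN, uniformly in time)** *For a regular problem, every characteristic of (3) converges as $t\to\infty$, and $\|f_0(t)-f\|\le Ct^{-1/2}$. Moreover, $\sup_{t\ge0}\|f_n(t)-f_0(t)\|\to0$ almost surely as $n\to\infty$.*

In particular, the limits of the loss in $n$ and in $t$ commute.

### 3.2 Asymptotic error

**Proposition 3.2 (Asymptotic error for GD)** *Let $\kappa=1/(4d+25)$. For a regular problem there is a constant $C$ such that, almost surely, for all sufficiently large $n$,*

$$\|f_n(t)-f\|\le Ct^{-1/2}+\exp(-n^\kappa)\qquad\text{for all }t>0. \tag{4}$$

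Thus the error $O(n^{-\xi})$ is reached by time $n^{2\xi}$ for every $\xi>0$. The smallness in (R1) can be traded for the amplitude of the kernel, a device familiar from lazy training [14].

**Corollary 3.3 (Targets of any size)** *Suppose that $\int c\rho_{\rm in}\,dc=0$ for all $y$. Replace $\varphi$ by $\alpha\varphi$ in (1) and (2), with any fixed $\alpha>0$ such that $\alpha\ge\|g\|_{C^m}/\varepsilon_0$. Then, almost surely for all large $n$,*

$$\|f_n(t)-f\|\le Ct^{-1/2}+\alpha\exp(-n^\kappa)\qquad\text{for all }t>0.$$

Indeed, the parameters follow (2) for the target $f/\alpha$, at time $\alpha^2t$. Since $\alpha$ does not grow with $n$, the limiting equation is still the nonlinear equation (3).

## 4 Stochastic gradient descent

At step $j$ we draw $P\ge1$ fresh independent points $x_{j,1},\dots,x_{j,P}$ from $\mu$. Let $f_n^j$ be the current network and $r_j=f_n^j-f$. With step size $h$, every particle is updated by

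$$(c,y)\mapsto\Big(c-h\xi_j(y),\ \frac{y-hc\nabla\xi_j(y)}{|y-hc\nabla\xi_j(y)|}\Big),\qquad \xi_j=\frac1P\sum_{i=1}^Pr_j(x_{j,i})\varphi(x_{j,i},\cdot). \tag{5}$$

We analyze this recursion directly, without a diffusion approximation.

**Proposition 4.1 (Asymptotic error for SGD)** *Consider a regular problem in which $\rho_{\rm in}$ has compact support. For every $\eta>0$ there are $h_0,C>0$ with the following property. Fix any $h\in(0,h_0]$ and $P\ge1$, and put $J_n=\lfloor\exp(5n^\kappa)\rfloor$. For all large $n$, with probability at least $1-\eta$,*

$$\frac1J\sum_{j<J}\|f_n^j-f\|^2\le\frac C{hJ}\quad\text{for all }1\le J\le J_n,\qquad\text{and}\qquad\|f_n^{J_n}-f\|\le\exp(-n^\kappa). \tag{6}$$

An average loss $\epsilon$ therefore requires only $O(1/\epsilon)$ samples and $O(\log^{4d+25}(1/\epsilon))$ units. The rescaling of Corollary 3.3 applies here too, with $\alpha^2h$ in the role of $h$.

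## 5 Examples and lower bounds

**Proposition 5.1 (Standard kernels)** *The conditions on $\sigma$ in Assumption 2.1 hold, for every $q\in(1,2)$, for the Gaussian kernel $e^{-v|x-y|^2}$ and for the tanh, logistic and softplus functions of $v\,x\cdot y$, with any $v>0$. In each case, $\lambda_l\neq0$ for all odd $l$ or for all even $l$.*

Every polynomial is an admissible target for the Gaussian kernel, and every odd polynomial is admissible for tanh and the logistic function. For these kernels, Corollary 3.3 covers the spherical 3-spin function used in the experiments of [1].

**Proposition 5.2 (Lower bounds)** *Take a kernel from Proposition 5.1, and suppose that $\int c\rho_{\rm in}\,dc=0$.*

*(i) There is a target satisfying (R1) for which every network of the form (1) has error at least $\exp(-n^{1/(d-1)+o(1)})$.*

*(ii) For any $\xi,\eta>0$ there is a target satisfying (R1) for which, with probability at least $1/2$, the solution of (2) has $\|f_n(n^{2\xi})-f\|\ge n^{-\xi-\eta}$ for infinitely many $n$.*

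*(iii) If $\rho_{\rm in}$ has compact support, there is a target satisfying (R1) but not (R3).*

By (ii), the exponent $1/2$ in (4) cannot be increased. Part (ii) also shows that the time scale proposed in [1] is too short in this setting: polynomial accuracy can require polynomial time.

## 6 Conclusions and outlook

For regular problems with analytic kernels, the healing of initial fluctuations predicted in [1] continues beyond all orders in $1/n$. It survives the noise of SGD with a fixed step and a fixed batch size.

The best exponent in (4) lies between $1/(4d+25)$ and $1/(d-1)$, and we have not determined it. Our proof bounds the supremum of the fluctuations by their energy, which ignores that they should be spread over the sphere. Unbounded inner weights and explicit dependence on the dimension are further open directions.

---

# Supplementary Material

We follow two measures. The first, $\nu$, is the actual distribution of the parameters. The second is a smooth density $\rho$, obtained by moving $\rho_{\rm in}$ with the same maps that move the particles. At infinite width the two coincide. Training is divided into stages for the purpose of the analysis only.

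## S1 The iteration scheme

### S1.1 Notation

Let $V$ be the span of the harmonics whose degree $l$ has $\lambda_l\ne0$. Let $V_k$ be its part of degree at most $k$, and $\Pi_k$ the $L^2(\omega)$ projection onto $V_k$. Write $\varphi_x=\varphi(x,\cdot)$.

Analyticity gives $|\lambda_l|\le Ce^{-5al}$ for some $a>0$. A normalized harmonic of degree $l$ has $C^i$ norm at most $C_i(1+l)^{i+(d-2)/2}$. Summing over degrees, we get for $i\ge1$

$$\|(1-\Pi_k)\varphi_x\|_{C^i}\le C_ie^{-4ak},\qquad \|u\|_{C^i}\le C_ik^{i+(d-3)/2}\|u\|_{H^1}\quad(u\in V_k). \tag{S1}$$

Extend a function $u$ on $\mathbb S$ by $\tilde u(y)=\chi(|y|)u(y/|y|)$, where $\chi$ is a smooth cutoff supported in $(1/2,2)$ and equal to one near $1$. Put $\mathsf v[u]=\nabla_{(c,y)}(c\tilde u)$. On $Z$ this field equals $(u,c\nabla u)$, so (2) reads $\dot z=-\mathsf v[U_t](z)$. For a probability measure $\nu$ on $Z$, define

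$$e_\nu(u)=\int cu\,d\nu-\int gu\,d\omega,\qquad M_\nu(u,u')=\int(uu'+c^2\nabla u\cdot\nabla u')\,d\nu.$$

The residual is $r(x)=e_\nu(\varphi_x)$. Along gradient descent, $\frac d{dt}e_{\nu_t}(u)=-M_{\nu_t}(u,U_t)$. Set

$$\varepsilon(\rho)=\sup\{e_\rho(u):u\in V,\ \|u\|_{H^1}\le1\}.$$

Let $s=\lfloor d/2\rfloor+1$. We compare $\nu$ and $\rho$ through

$$W_\beta(\nu,\rho)=\sup_{\|\psi\|_\beta\le1}\int\psi\,d(\nu-\rho),\qquad\|\psi\|_\beta^2=\sum_{i\le s}\int_Z|\nabla^i\psi|^2e^{-\beta|c|}\,dc\,d\omega.$$

Sobolev embedding gives $|\psi(z)|\le C_\beta e^{\beta|c|/2}\|\psi\|_\beta$. Hence, for the initial empirical measure $\nu_0$, the difference $\nu_0-\rho_{\rm in}$ is an average of independent centered Hilbert space valued variables with all moments finite. Its $j$th moment is $O(n^{-j/2})$ by the Marcinkiewicz–Zygmund inequality. By Borel–Cantelli, for each $\beta$,

$$W_\beta(\nu_0,\rho_{\rm in})\le n^{-1/2+o(1)}\quad\text{almost surely}. \tag{S2}$$

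Fix $\frac12<\theta_0<\theta_1<\theta_2<\frac1q$, and put

$$p=3d+23,\qquad\gamma=\frac{40p}{2\theta_0-1},\qquad m=\Big\lceil\frac{\gamma+1}{\theta_2-\theta_1}\Big\rceil.$$

A smooth density $\rho$ is *$(B,\beta,k)$-adapted* if

$$\sup_Ze^{\beta|c|}\rho<B,\qquad\min_y\int\min(1,c^2)\rho\,dc>1/B, \tag{S3}$$

$$\sup_Ze^{\beta|c|}|\nabla^i\rho|<k^i\quad(1\le i\le m),\qquad\varepsilon(\rho)<k^{-\gamma}. \tag{S4}$$

These conditions are open in the weighted $C^m$ topology.

A smooth diffeomorphism $\Psi$ of $\mathbb R^{d+1}$ preserving $Z$ is *$(\epsilon,k)$-small* if, on $Z$, it changes $c$ by at most $\epsilon$ and

$$|\nabla^i(\Psi^{\pm1}-\mathrm{id})|\le\epsilon k^{i-1}e^{\epsilon|c|}\qquad(0\le i\le m+1).$$

In the lemmas below, $\beta\in[1,3]$, and $\bar B$ is an upper bound for $B$ and $\|g\|_{C^m}$. Constants depend only on $d,\sigma,\mu,\bar B$ and the exponents just fixed. We always take $k\ge k_*(\bar B)$, a sufficiently large constant.

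### S1.2 Stages

A *stage* consists of numbers $k\le K\le k^2$ and $\delta$, a density $\rho$ satisfying (S3), and a measure $\nu$ that is either empirical or equal to $\rho$. With

$$\Lambda=K^{d/2+1},\qquad T=e^{ak},$$

we require

$$\varepsilon(\rho)\le\delta,\qquad\Lambda W_\beta(\nu,\rho)\le\delta,\qquad k^{-\gamma}\le\delta\le K^{-8}\Lambda^{-3}. \tag{S5}$$

Terms that decay faster than every power of $k$ are thus negligible compared with $\delta^2$.

Let $H$ be $V_K$ with inner product $M_\rho$ and norm $|\cdot|$. By (S3), this norm is uniformly equivalent to the $H^1$ norm. By (S1), for $u\in H$,

$$\|u\|_{C^2}\le\Lambda|u|,\qquad\|\Pi_ku\|_{C^i}\le k^{i-2}\Lambda|u|\quad(1\le i\le m+3). \tag{S6}$$

For a measure $\nu'$, let $w(\nu')\in H$ represent the functional $e_{\nu'}$ on $H$, and let the operator $\hat M(\nu')$ represent the form $M_{\nu'}$.

For $u,u'\in H$, the functions $uu'$ and $\nabla u\cdot\nabla u'$ are spherical polynomials of degree at most $2K$. Since $K^s\le\Lambda$, their $H^s$ norms are at most $C\Lambda^2|u||u'|$. Also $\|cu\|_\beta\le C\Lambda|u|$. Therefore

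$$|w(\nu)-w(\rho)|\le C\Lambda W_\beta(\nu,\rho),\qquad|w(\nu)|\le C\delta,\qquad\|\hat M(\nu)-I\|\le C\Lambda\delta. \tag{S7}$$

Testing against $c^4$ also gives $\int c^4d\nu\le C$.

Define $Q:H\to L^2(\mu)$ by $Qw(x)=M_\rho(w,\Pi_K\varphi_x)$, and put $A=Q^*Q$. Then $\|Qw\|_\infty\le C|w|$ and $Q^*v=\int v(x)\Pi_K\varphi_x\,d\mu(x)$. For any $\nu'$ with $\int|c|\,d\nu'\le C$, the corresponding residual and potential satisfy

$$\|r-Qw(\nu')\|_\infty\le Ce^{-4ak},\qquad\Pi_KU=Q^*r. \tag{S8}$$

Write $S_t=e^{-tA}$ for gradient descent. For SGD write $S_t=(I-hA)^{t/h}$, with $t\in h\mathbb N$ and $h\|A\|\le1$. In both cases $S_t$ is a contraction, and the spectral theorem gives

$$\|A^jS_t\|\le C(1+t)^{-j},\qquad j=\tfrac12,1,\tfrac32. \tag{S9}$$

**Lemma S1 (Linear relaxation)** *For $u\in H$ and $l\le K$,*

$$|S_tu|\le|u-\Pi_lu|+Ce^{b(1+l)^q}t^{-1/2}|u|.$$

*Proof.* Let $u_j$ be the component of degree $j$ of $u$. Set $v=\frac{d\omega}{d\mu}\sum\lambda_j^{-1}u_j$, where the sum is over $j\le l$ with $\lambda_j\neq0$. Then $Q^*v=\Pi_lu$. Since $d\omega/d\mu\le1/c_0$, we have $\|v\|\le Ce^{b(1+l)^q}|u|$. Finally, $\|S_tQ^*\|=\|A^{1/2}S_t\|$. ∎

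### S1.3 The Newton step

The next lemma says that a map which follows the linear dynamics up to a quadratic error makes the density adapted at a higher resolution.

**Lemma S2 (Refinement)** *Let $\rho$ be $(B,\beta,k_-)$-adapted, where $k^{\theta_0}\le k_-\le k^{\theta_1}$ and $\beta-1/k\ge1$. Suppose that $W_\beta(\nu,\rho)\le k^{-\gamma-p}$. Then $K=k^2$ and $\delta=k^{-\theta_0\gamma}$ define a stage. Suppose further that a map $\Psi$ satisfies, for some $t\ge T/2$,*

$$\Psi\text{ is }(\delta^{1/4},k)\text{-small},\qquad|w(\Psi_\#\nu)-S_tw(\nu)|\le K^8\Lambda^3\delta^2. \tag{S10}$$

*Then $\rho'=\Psi_\#\rho$ is $(B+1/k,\beta-1/k,k)$-adapted, and $\nu'=\Psi_\#\nu$ satisfies $W_{\beta-1/k}(\nu',\rho')\le CW_\beta(\nu,\rho)$.*

*Proof.* We have $K^8\Lambda^3=k^{p-1}$ and $\theta_0\gamma\ge20p$, which gives (S5). Put $\epsilon=\delta^{1/4}\le k^{-5p}$.

*Transport.* Write $\rho'=(\rho\circ\Psi^{-1})\mathcal J$. The Jacobian $\mathcal J$ of $\Psi^{-1}$ on $Z$ is a polynomial in $y$, the $y$-component of $\Psi^{-1}$, and $\nabla\Psi^{-1}$. Hence $|\nabla^i(\mathcal J-1)|\le C\epsilon k^ie^{C\epsilon|c|}$ for $i\le m$. The chain and product rules give

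$$|\rho'-\rho|\le C\epsilon\,e^{-(\beta-C\epsilon)|c|},\qquad|\nabla^i\rho'|\le C(\epsilon+k_-/k)\,k^ie^{-(\beta-C\epsilon)|c|}\quad(1\le i\le m).$$

In the second bound, a term with $j\ge1$ derivatives on $\rho$ contributes $k_-^jk^{i-j}$, and the term with none contributes $\epsilon k^i$. This proves all the conditions on $\rho'$ except the one on $\varepsilon(\rho')$.

Since $\epsilon k^s\le1$, the derivatives of $\Psi$ of orders $1,\dots,s$ are at most $Ce^{\epsilon|c|}$. Changing variables yields $\|\psi\circ\Psi\|_\beta\le C\|\psi\|_{\beta-1/k}$, which is the bound on $W$.

*Regularity of $\bar w=w(\rho)$.* Put $G_j=\int c^j\rho\,dc$. These functions have $C^i$ norm at most $Ck_-^i$ for $i\le m$, and

$$\int(G_0\bar wu+G_2\nabla\bar w\cdot\nabla u)\,d\omega=\int(G_1-g)u\,d\omega\qquad(u\in V_K).$$

The space $V_K$ is invariant under rotations. So the identity remains true when $G_0,G_1,G_2,g,\bar w$ are all composed with one rotation and $u$ is left unchanged.

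Let $b_i$ be the largest value of $|R_1\cdots R_i\bar w|$, where the $R_j$ range over the standard generators of rotations. Differentiate the identity $i$ times with respect to the rotation, and test it with $u=R_1\cdots R_i\bar w$. This gives

$$b_i\le Ck_-^i+C\sum_{j=1}^ik_-^jb_{i-j},$$

so $b_m\le Ck_-^m$. The squares of the generators sum to the Laplacian. Hence $|\bar w-\Pi_l\bar w|\le C(k_-/l)^m$.

*Low degrees.* Apply Lemma S1 with $l=k^{\theta_2}$. Since $q\theta_2<1$,

$$|S_t\bar w|\le Ck^{-(\theta_2-\theta_1)m}+Ce^{-ak/4}\le Ck^{-\gamma-1}.$$

Both $\Lambda W_\beta(\nu,\rho)$ and $K^8\Lambda^3\delta^2=k^{p-1-2\theta_0\gamma}$ are at most $k^{-\gamma-1}$. The first bound in (S7) also holds for the pair $(\nu',\rho')$, with weight $\beta-1/k$. Combining these facts with (S10) gives $|w(\rho')|\le Ck^{-\gamma-1}$.

*High degrees.* The function $\int c\rho'dc-g$ has $H^m$ norm at most $Ck^m$. Thus, for $u\in V$,

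$$|e_{\rho'}(u-\Pi_Ku)|\le C(k/K)^m\|u\|_{H^1}.$$

Altogether, $\varepsilon(\rho')\le Ck^{-\gamma-1}<k^{-\gamma}$. ∎

## S2 Gradient descent: law of large numbers

### S2.1 One stage

**Lemma S3** *In any stage, run gradient descent from $\nu$ for time $T$. Its flow map satisfies (S10) with $t=T$, and*

$$\int_0^T\|r_t\|^2dt\le\delta,\qquad\int_0^T\|U_t\|_{C^2}\,dt\le\delta^{1/2}.$$

*Proof.* Let $w_t=w(\nu_t)$ and $L(t)=\int_0^t|\Pi_KU|$. Work on the largest interval $[0,t]\subset[0,T]$ on which $L\le K^2\delta$. The loss decreases, so $\|r\|\le C$. By (S1) and (S6),

$$\int_0^t\|U\|_{C^i}\le Ck^{i-2}\Lambda K^2\delta\qquad(1\le i\le m+2). \tag{S11}$$

Thus $c$ changes by at most $\delta^{1/2}$, and the fourth moment of $\nu_t$ stays bounded. Differentiating along characteristics gives

$$\Big|\frac d{dt}M_{\nu_t}(u,u')\Big|\le C\Lambda^2\|U_t\|_{C^1}|u||u'|.$$

With (S7), this yields $\|\hat M(\nu_t)-I\|\le C\Lambda^3K^2\delta$.

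We have $\dot w=-\hat M(\nu_t)\Pi_KU+O(\Lambda e^{-4ak})$. By (S8), this can be written as

$$\dot w=-Aw+\phi,\qquad\int_0^t|\phi|\le C\Lambda^3K^4\delta^2\le\delta.$$

By (S9), $\int_0^T\|AS_t\|\,dt\le Ck$. Duhamel's formula therefore gives $L(t)\le Ck\delta<K^2\delta$, so the interval is all of $[0,T]$.

The same formula gives $|w_T-S_Tw_0|\le\int|\phi|$, which is the second part of (S10). Since $\int_0^\infty\|QS_tu\|^2dt\le|u|^2$, Minkowski's inequality and (S8) give $\int_0^T\|r\|^2\le C\delta^2$.

Finally, measure lengths in units of $1/k$. By (S11), the velocity field and its first $m+1$ derivatives have time integrals along a characteristic at most

$$\zeta=C(1+|c|)\Lambda K^2\delta\le CK^{-2}\delta^{1/2}(1+|c|).$$

Apply Gronwall's inequality successively to the derivatives of the forward and backward flows. In these units, $\Psi^{\pm1}-\mathrm{id}$ and its first $m+1$ derivatives are bounded by $C\zeta e^{C\zeta}$. For $\epsilon=\delta^{1/4}$ we have $\epsilon(1+|c|)\le2e^{\epsilon|c|/2}$, so this bound is at most $\epsilon e^{\epsilon|c|}$. ∎

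### S2.2 Finite times

Given a residual with $\int_0^{t_0}\|r_t\|\,dt\le C$, let $\Phi_t^r$ be the flow of $-\mathsf v[U_t]$. Since $\|U_t\|_{C^i}\le C_i\|r_t\|$, this flow changes $c$ by at most a constant. For two such residuals $r,r'$ and $t\le t_0$, Gronwall's inequality gives

$$|\nabla^i(\Phi_t^r)^{\pm1}|\le C_ie^{C_i|c|},\qquad|\Phi_t^r-\Phi_t^{r'}|\le Ce^{C|c|}\int_0^t\|r-r'\|. \tag{S12}$$

Because $\rho_{\rm in}$ has all exponential moments, a contraction argument for $r$ gives a unique local solution of (3) by characteristics. It is global because the loss decreases.

Let $r^n$ and $r$ be the residuals at width $n$ and at infinite width, and fix $t_0$. For a large enough $\beta'$, (S2) and (S12) imply that, almost surely for large $n$,

$$\|r_t^n-r_t\|\le CW_{\beta'}(\nu_0,\rho_{\rm in})+C\int_0^t\|r^n-r\|\qquad(t\le t_0).$$

Hence $r^n\to r$ uniformly on $[0,t_0]$.

It follows that the densities $\rho^{(n)}=(\Phi_{t_0}^{r^n})_\#\rho_{\rm in}$ converge weakly to $\rho_{t_0}$. By (S12) they are bounded in every exponentially weighted $C^i$ norm, so by Arzelà–Ascoli they converge in these norms too. Composing test functions with the flow gives

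$$W_3(\nu_{t_0},\rho^{(n)})\le CW_{\beta'}(\nu_0,\rho_{\rm in})\le n^{-1/2+o(1)}. \tag{S13}$$

### S2.3 Starting the iteration

Call a sequence $k_0<k_1<\cdots$ *admissible* if $k_j^{\theta_0}\le k_{j-1}\le k_j^{\theta_1}$ for $j\geq1$. Such a sequence grows doubly exponentially, and $\sum_j1/k_j\to0$ uniformly as $k_0\to\infty$. Enlarge $k_*$ so that this sum is at most $1$ whenever $k_0\ge k_*$.

**Lemma S4** *For a regular problem there are $B\ge\|g\|_{C^m}$, $k_0\ge k_*(B+1)$ and $t_0\ge0$ such that $\rho_{t_0}$ is $(B,3,k_0)$-adapted. Under (R1), $t_0=0$, and $B,k_0$ do not depend on the target.*

*Proof.* Under (R1), first choose $B\ge1+\|\int c\rho_{\rm in}dc\|_{C^m}$ so that $\rho_{\rm in}$ satisfies (S3). Then choose $k_0\ge k_*(B+1)$ so that the derivative bounds in (S4) hold. It suffices to take $\varepsilon_0=k_0^{-\gamma}/2$.

Under (R2), let $t_i$ be the given times. The densities $\rho_{t_i}$ satisfy (S3) and the derivative bounds for one choice of $B$ and $k_0$. It remains to show that $\varepsilon(\rho_{t_i})\to0$.

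The function $t\mapsto\int U_t^2\,d\rho_t$ is bounded by $-\dot\ell$, so it is integrable. It is uniformly Lipschitz on the intervals $[t_i,t_i+1]$, since the moments of $\rho_t$ are uniformly bounded there. It therefore tends to zero along $t_i$, and so $U_{t_i}\to0$ in $L^2(\omega)$.

The functions $E_i=\int c\rho_{t_i}dc-g$ are uniformly bounded, so $\|r_{t_i}\|^2=\int E_iU_{t_i}\,d\omega\to0$. Since $\mu\ge c_0\omega$, it follows that $\Pi_lE_i\to0$ for each $l$. Now use $\varepsilon(\rho_{t_i})\le\|\Pi_lE_i\|_{L^2(\omega)}+C/l$.

Finally, (R3) implies (R2). Indeed, the first bound in (S12) and the bound on the change of $c$ then hold uniformly in time, which gives the upper bounds in (R2). Consider the map sending $y$ to the $y$-component of $\Phi_t^r(0,y)$. It is homotopic to the identity of $\mathbb S$, hence onto. At the points $\Phi_t^r(0,y)$ the density $\rho_t$ is uniformly bounded below, and $\rho_t$ is uniformly Lipschitz. This gives the lower bound in (R2). ∎

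### S2.4 Proof of Proposition 3.1, first part

Start from Lemma S4 and take an infinite admissible sequence. Apply Lemmas S3 and S2 with $\nu=\rho$ at $k=k_1,k_2,\dots$. The constant $B$ increases, and $\beta$ decreases, by at most $1$ in total. Hence the density after stage $j$ is $(B+1,2,k_j)$-adapted. Summing over the stages,

$$\int_0^\infty\big(\|r_t\|^2+\|U_t\|_{C^2}\big)\,dt<\infty. \tag{S14}$$

So every characteristic converges. Since $\|r_t\|$ decreases, $\|r_t\|^2\le C/t$. ∎

## S3 Gradient descent: asymptotic error

*Proof of Proposition 3.2.* By Sec. S2.2 and Lemma S4, the density $\rho^{(n)}$ is $(B,3,k_0)$-adapted, almost surely for all large $n$. Choose an admissible sequence that ends at

$$k_I=n^{0.45/\gamma}.$$

This is possible because the intervals $[\theta_1^{-I},\theta_0^{-I}]$, $I\in\mathbb N$, cover all large values of $\log k_I/\log k_0$. Moreover, $I=O(\log\log n)$.

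Apply Lemmas S3 and S2 at $k_1,\dots,k_I$, starting from $(\nu_{t_0},\rho^{(n)})$. By (S13), throughout these stages

$$W\le C^In^{-1/2+o(1)}=n^{-1/2+o(1)}.$$

Since $p/\gamma\le1/40$, we have $k_j^{-\gamma-p}\ge n^{-0.47}$. So the hypothesis of Lemma S2 on $W$ holds at every stage. At the end, $\varepsilon(\rho)<n^{-0.45}$.

Now run one last stage, with

$$k=K=6n^\kappa/a,\qquad\delta=K^{-8}\Lambda^{-3}=k^{-3d/2-11}. \tag{S15}$$

We have $\varepsilon(\rho)\le\delta$ because $\kappa(3d/2+11)\le14/33<0.45$. We have $\Lambda W\le\delta$ because $\kappa(2d+12)<1/2$. Thus Lemma S3 applies. Summing over $[0,t_0]$ and all the stages,

$$\int_0^{T_n}\big(\|r_t^n\|^2+\|U_t^n\|_{C^2}\big)\,dt\le C,\qquad T_n=\exp(6n^\kappa). \tag{S16}$$

Since the loss decreases, $\|r_t^n\|^2\le C/\min(t,T_n)$ for all $t>0$. This proves (4). ∎

The last claim of Proposition 3.1 follows by combining (4), the bound on $f_0$, and convergence on finite intervals.

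Under (R1) we have $t_0=0$. In that case neither the constant in (S16) nor the random threshold for $n$ depends on the target.

## S4 Stochastic gradient descent: asymptotic error

### S4.1 One stage

**Lemma S5** *There is $h_1(\bar B)>0$ with the following property. Consider a stage in which $\nu$ and $\rho$ are supported in $\{|c|\le\bar B\}$. Run $N=\lceil T/h\rceil$ steps of (5) from $\nu$, with $h\le h_1$. There are a deterministic $j_*\in[N/2,N]$ and an event $\mathcal G$ of probability at least $1-1/k$ such that:*

*(a) On $\mathcal G$, the first $j_*$ steps act on the supports of $\nu$ and $\rho$ as a map that satisfies (S10) with $t=hj_*$.*

*(b) On $\mathcal G$, $h\sum_{j<N}\|r_j\|^2\le\delta$.*

*(c) For $j<N$, $\;h\,\mathbb E[1_{\mathcal G}\|r_j\|^2]\le C(j+1)^{-1/2}+Ce^{-5ak}$.*

*The constants, including $k_*$, do not depend on $h$ or $P$.*

*Proof.* Let $\varrho_j^2=P^{-1}\sum_ir_j(x_{j,i})^2$. Given the past, $\xi_j$ has mean $U_j=\int r_j(x)\varphi_x\,d\mu(x)$, and $\varrho_j^2$ has mean $\|r_j\|^2$. Also,

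$$\|\xi_j\|_{C^i}\le C_i\varrho_j,\qquad\|(1-\Pi_k)\xi_j\|_{C^i}\le C_ie^{-4ak}\varrho_j,$$

and the second bound holds with $\Pi_K$ as well.

Multiply the fields $\mathsf v[\cdot]$ by a smooth cutoff in $c$ that equals one for $|c|\le\bar B+1$. Define $\Psi_j$ on $\mathbb R^{d+1}$ by subtracting $h\mathsf v[\xi_j]$ and then dividing the $y$-component by $(1+h^2|\mathsf v_y[\xi_j]|^2)^{1/2}$, where $\mathsf v_y$ is the $y$-component of the field. This map preserves $Z$ and agrees there with (5) for $|c|\le\bar B+1$. Step 1 shows that the supports stay in this region during the times considered.

Write $\Psi_{ij}=\Psi_{j-1}\circ\dots\circ\Psi_i$. For a sequence $X$ in $H$, define the 2-variation by

$$\|X\|_{[i,j]}^2=\sup_{i\le i_0<i_1<\dots\le j}\ \sum_l|X_{i_{l+1}}-X_{i_l}|^2.$$

Set

$$X_j=h\sum_{l<j}\Pi_K\xi_l,\qquad\Gamma(i,j)=\|X\|_{[i,j]}^2+h\sum_{i\le l<j}\varrho_l^2.$$

Then $\Gamma(i,l)+\Gamma(l,j)\le\Gamma(i,j)$. Steps 1 and 2 are deterministic. They apply to indices up to any $j_1\le N$ for which $\Gamma(0,j_1)\le CK^6\delta^2$.

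*Step 1: composition of the maps.* Put

$$[F]_l=\max_{0\le i\le l}k^{1-i}\|\nabla^iF\|_\infty,\qquad[F]=[F]_{m+1}.$$

If $[\Psi-\mathrm{id}]\le1$, the chain rule gives

$$[F\circ\Psi]\le(1+C[\Psi-\mathrm{id}])[F],\qquad[F\circ\Psi-F]\le C[F]_{m+2}[\Psi-\mathrm{id}]. \tag{S17}$$

Let $v_{ij}=-h\sum_{i\le l<j}\mathsf v[\xi_l]$ and $R_{ij}=\Psi_{ij}-\mathrm{id}-v_{ij}$. Split $\xi_l$ at degree $k$, and use (S6) together with $h\sum_{i\le l<j}\varrho_l\le(2T\Gamma(i,j))^{1/2}$. This gives $[v_{ij}]_{m+2}\le C\Lambda\Gamma(i,j)^{1/2}$. We claim that

$$[R_{ij}]\le Ck\Lambda^2\Gamma(i,j),\qquad[\Psi_{ij}-\mathrm{id}]\le C\Lambda\Gamma(i,j)^{1/2}. \tag{S18}$$

For $i<l<j$ we have the identity

$$R_{ij}=R_{il}+R_{lj}\circ\Psi_{il}+(v_{lj}\circ\Psi_{il}-v_{lj}). \tag{S19}$$

Put $\zeta=\Lambda\Gamma(0,j_1)^{1/2}\le CK^{-5}$ and $j_0=\lfloor1/h\rfloor$. For a single step,

$$[v_{l,l+1}]_{m+2}\le C\Lambda h\varrho_l,\qquad[R_{l,l+1}]\le C(\Lambda h\varrho_l)^2.$$

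If $j-i\le j_0$, then $h\sum_{i\le l<j}\varrho_l\le\Gamma(i,j)^{1/2}$. Adding one step at a time in (S19) gives $[R_{ij}]\le C\Lambda^2\Gamma(i,j)$ in this case.

Suppose now that $[R_{ij}]\le b_u\Lambda^2\Gamma(i,j)$ whenever $j-i\le2^uj_0$, and that $b_u\zeta\le1$. The second bound in (S18) then holds on these intervals. Bisect an interval of length at most $2^{u+1}j_0$ and use (S17), (S19) and superadditivity. We may take

$$b_{u+1}=(1+C\zeta)b_u+C.$$

At most $Ck$ doublings are needed to reach $N$. Hence $b_u\le Ck$, and the condition $b_u\zeta\le1$ persists. This proves (S18).

In particular, $[\Psi_{0j}-\mathrm{id}]\le C\Lambda K^3\delta\le\delta^{1/2}$. So $\Psi_{0j}$ is a diffeomorphism whose inverse obeys the same bound up to a constant. It is therefore $(\delta^{1/4},k)$-small.

*Step 2: the nonlinear error.* Let $\nu_j$ be the measure after $j$ steps and $w_j=w(\nu_j)$. Expand $(c\tilde u)\circ\Psi_{ij}$ to second order and integrate against $\nu_i$. Since $\|R_{ij}\|_\infty\le[R_{ij}]/k$, we obtain

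$$w_j-w_i=-\hat M(\nu_i)(X_j-X_i)+O\big(\Lambda^3\Gamma(i,j)+e^{-3ak}\Gamma(i,j)^{1/2}\big).$$

By (S6), (S7) and (S18), $\|\hat M(\nu_i)-I\|\le C\Lambda^3K^3\delta$. Therefore $F_j=w_j-w_0+X_j$ satisfies

$$\|F\|_{[i,j]}\le C\Lambda^3K^3\delta\,\Gamma(i,j)^{1/2}\le Ck^{-5}\Gamma(i,j)^{1/2}. \tag{S20}$$

Here superadditivity turns the bound on increments into a bound on the 2-variation.

*Step 3: stopping.* Let $\tau$ be the first $j\le N$ with $\Gamma(0,j)>K^6\delta^2$, and let $\tau=N$ if there is none. For $j<\tau$, Step 2 gives $|w_j|\le CK^3\delta$, so $\varrho_j\le\|r_j\|_\infty\le CK^3\delta$. Hence $\Gamma(0,\tau)\le CK^6\delta^2$, and Steps 1 and 2 apply up to and including $\tau$.

Define

$$Y_j=h\sum_{l<j}\Pi_K(\xi_l-U_l),\qquad D_j=F_j-h\sum_{l<j}Q^*(r_l-Qw_l).$$

From now on $X,Y,F,D$ and $\Gamma$ are stopped at $\tau$. Then $Y$ is a martingale, and $\|D-F\|_{[0,N]}\le Ce^{-3ak}$ by (S8). With $S=I-hA$, we have for $j<\tau$

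$$w_{j+1}=Sw_j-(Y_{j+1}-Y_j)+(D_{j+1}-D_j).$$

Fix $0\le i<J\le N$. For $i\le j\le\tau$ it follows that $w_j=S^{j-i}w_i-w_j^Y+w_j^D$, where

$$w_j^D=\sum_{i\le l<j}S^{j-1-l}(D_{l+1}-D_l),$$

and $w^Y$ is defined in the same way. These two sequences make sense for all $j\ge i$. Put

$$\mathcal E(i,J)=\mathbb E\,h\sum_{i\le l<J}1_{l<\tau}\|r_l\|^2.$$

*Step 4: linear estimates.* Subtract $D_i$ from $D$, and set $D_l=0$ for $l<i$. Summation by parts gives

$$w_j^D=S^ND_j+\sum_{0\le u<N}hAS^u(D_j-D_{j-1-u}).$$

Splitting the indices into residue classes modulo $u+1$ shows that

$$\sum_{i\le j\le J}|D_j-D_{j-1-u}|^2\le(u+1)\|D\|_{[i,J]}^2.$$

Now use Minkowski's inequality, (S9), and $\sum_{u<N}h/(1+hu)\le Ck$. We obtain

$$\|w^D\|_{[i,J]}^2+h\sum_{i\le j<J}\|Qw_j^D\|^2\le Ck^2\|D\|_{[i,J]}^2. \tag{S21}$$

The same inequality holds for $Y$.

The martingale satisfies $\sum_{i\le l<J}\mathbb E|Y_{l+1}-Y_l|^2\le Ch\,\mathcal E(i,J)$. We bound its 2-variation by the Rademacher–Menshov argument. Divide $[i,J)$ into blocks of $j_0$ steps, the last possibly shorter. Every interval is the disjoint union of at most two pieces lying within single blocks and at most $Ck$ dyadic unions of blocks. Cauchy–Schwarz gives

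$$\|Y\|_{[i,J]}^2\le\frac Ch\sum_l|Y_{l+1}-Y_l|^2+Ck\sum_{\mathcal I}|Y(\mathcal I)|^2,$$

where $Y(\mathcal I)$ is the increment over the dyadic union $\mathcal I$. There are at most $Ck$ dyadic levels. By orthogonality of increments, $\mathbb E\|Y\|_{[i,J]}^2\le Ck^2\mathcal E(i,J)$. Consequently,

$$\mathbb E\|w^Y\|_{[i,J]}^2\le Ck^4\mathcal E(i,J),\qquad\mathbb E\,h\sum_{i\le j<J}\|Qw_j^Y\|^2\le Ch\,\mathcal E(i,J). \tag{S22}$$

The first bound follows from (S21). The second follows from orthogonality and $\sum_uhAS^{2u}\le I$.

*Step 5: closing the estimates.* Let $L=1_{i<\tau}\sum_{i\le l<J}h|AS^{l-i}w_i|$. Use $X=w_0-w+F$ up to time $\tau$, together with (S20)–(S22). After absorbing a term $Ck^{-8}\mathbb E\Gamma(i,J)$, we find

$$\mathbb E\Gamma(i,J)\le C\,\mathbb EL^2+Ck^4\mathcal E(i,J)+Ce^{-5ak}. \tag{S23}$$

Insert the decomposition of $w$ into (S8), and use (S20)–(S23). For $i\le j<J$,

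$$\mathcal E(j,J)\le C\,\mathbb E\Big[1_{i<\tau}\,h\sum_{j\le l<J}\|QS^{l-i}w_i\|^2+k^{-8}L^2\Big]+C(h+k^{-4})\mathcal E(i,J)+Ce^{-5ak}. \tag{S24}$$

Take $i=j=0$ and $J=N$. Then $L\le Ck\delta$ and $h\sum_l\|QS^lw_0\|^2\le|w_0|^2$. If $h_1$ is small, it follows that

$$\mathcal E(0,N)\le C\delta^2,\qquad\mathbb E\Gamma(0,N)\le Ck^4\delta^2.$$

By Markov's inequality, with probability at least $1-Ck^{-2}$ we have both $\Gamma(0,\tau)\le K^6\delta^2$ and $h\sum_{j<\tau}\|r_j\|^2\le\delta$. On this event $\tau=N$ and (b) holds.

*Step 6: the end of the stage.* Keep $i=0$. By (S20) and (S21), $|w_j^D|\le CK^7\Lambda^3\delta^2$.

To bound $w^Y$, let $\pi_u=\sup_x|S^u\Pi_K\varphi_x|\le C$. Orthogonality gives

$$\sum_{j\le N}\mathbb E|w_j^Y|^2\le h\,\mathcal E(0,N)\sum_{u<N}\pi_u^2.$$

Since $q<2$, Lemma S1 with $l=\sqrt k$ shows that $\pi_u\le Ce^{-4a\sqrt k}$ when $hu\ge\sqrt T$. The remaining values of $u$ form a fraction $O(T^{-1/2})$ of the total. Hence some deterministic $j_*\in[N/2,N]$ has $\mathbb E|w_{j_*}^Y|^2\le Ce^{-8a\sqrt k}$.

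So $|w_{j_*}^Y|\le\delta^2$ with probability at least $1-k^{-2}$. Let $\mathcal G$ be the intersection of this event with the event of Step 5. Together with Step 1, this proves (a).

*Step 7: individual iterates.* We have $\|QS^uw_i\|\le\|Qw_i\|$ and, by Cauchy–Schwarz, $L^2\le1_{i<\tau}h(J-i)\|Qw_i\|^2$.

Let $R\ge2$ and $u\ge1$ be integers with $Ru\le J$. Take $j=J-u$ in (S24), and average over $i\in[J-Ru,J-u]$. Using (S8), we get

$$\mathcal E(J-u,J)\le C(R^{-1}+h+k^{-4})\,\mathcal E(J-Ru,J)+Ce^{-5ak}.$$

Fix $R$ large, then $h_1$ small and $k_*$ large, so that the prefactor is at most $R^{-1/2}$. Iterating over $u=1,R,R^2,\dots$ gives $\mathcal E(J-1,J)\le CJ^{-1/2}+Ce^{-5ak}$. This proves (c). ∎

### S4.2 Proof of Proposition 4.1

By Sec. S2.4, the supports of $\rho_t$ stay bounded, and $\rho_t$ becomes adapted at arbitrarily high resolution. So there is a fixed $B\ge\|g\|_{C^m}$ with the following property. For arbitrarily large $k_0$, some $\rho_{t_0}$ is $(B,2,k_0)$-adapted and supported in $\{|c|\le B-1\}$. Take $\bar B=B+1$. Choose such a $k_0\ge k_*(\bar B)$, large enough that every admissible sequence has $\sum_j1/k_j\le\min(1,\eta/4)$.

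*The initial period.* For $jh\le t_0$, the bound $\|r_j\|_\infty\le C(1+\max_i|c_i|)$ keeps the residuals and the output weights deterministically bounded. For small $h$, the maps $\Psi_{0j}$ are then diffeomorphisms from a fixed neighborhood of $\operatorname{supp}\rho_{\rm in}$ onto their images. Their derivatives, and those of their inverses, are bounded independently of $n$ and $h$.

Let $\Phi_t$ be the flow of (3), and let $\Delta_j=\sup|\Psi_{0j}-\Phi_{jh}|$ over $\operatorname{supp}\rho_{\rm in}$. The two residuals differ by at most $C(\Delta_j+W)$, where $W=W_2(\nu_0,\rho_{\rm in})$. Therefore

$$\Delta_j\le Ch\sum_{l<j}\Delta_l+C(h+W)+\sup\Big|\sum_{l<j}h\,\mathsf v[\xi_l-U_l]\circ\Phi_{lh}\Big|.$$

The last sum is a martingale with increments $O(h)$ in the space $H^s$ of a bounded cylinder in $Z$. Doob's inequality, Sobolev embedding and Gronwall's inequality give

$$\mathbb E\max_{jh\le t_0}\Delta_j\le C(\sqrt h+n^{-1/2}).$$

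The transported densities have a common compact support and are bounded in $C^{m+1}$. On such a set, weak convergence implies convergence in $C^m$. Choose $h_0\le h_1$ small. For $h\le h_0$ and large $n$, with probability at least $1-\eta/4$, the state at step $\lfloor t_0/h\rfloor$ has three properties:

- the transported density is $(B,2,k_0)$-adapted;
- this density and the particles lie in $\{|c|\le B\}$;
- their discrepancy $W_2$ is at most $n^{-1/2+o(1)}$.

*The stages.* Repeat Sec. S3 with Lemma S5 in place of Lemma S3, conditioning on the past at the start of each stage. The stages at $k_1,\dots,k_I$ end at their indices $j_*$. The last stage, given by (S15), is run in full. The supports grow by at most $\sum_j1/k_j\le1$. For large $n$, the probability that some stage fails is at most $\eta/2$.

If no stage fails, summing (b) gives $h\sum_{j<J_n}\|r_j\|^2\le C$. This is the first part of (6).

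Since $0.45/\gamma<\kappa$, the last stage begins before step $\exp(n^\kappa)$ when $n$ is large. It lasts at least $\exp(6n^\kappa)$ steps. Step $J_n$ thus lies in the last stage, at least $J_n/2$ steps after its beginning. By (c) and Markov's inequality, the probability that no stage fails and $\|r_{J_n}\|>\exp(-n^\kappa)$ is at most $Ch^{-1}\exp(-n^\kappa/2)$. This tends to zero, which completes the proof. ∎

## S5 Examples and lower bounds

### S5.1 Proof of Proposition 5.1

Let $p_l$ be the Gegenbauer polynomial for $\mathbb S$, normalized by $p_l(1)=1$. Let $\mathbb E_d$ denote expectation over one coordinate $u$ of a uniform unit vector in $\mathbb R^d$. Rodrigues' formula gives

$$\lambda_l=\mathbb E_d[\sigma(u)p_l(u)]=\frac{\mathbb E_{d+2l}[\sigma^{(l)}(u)]}{d(d+2)\cdots(d+2l-2)}. \tag{S25}$$

For the Gaussian kernel, $\sigma(u)=e^{2v(u-1)}$, so $\lambda_l\ge e^{-C(1+l)\log(2+l)}$.

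For $\tanh(vu)$, the even eigenvalues vanish. Its partial fraction expansion is a sum, with positive coefficients, of functions $u/(u^2+t^2)$ with $t>0$. For odd $l$, write $p_l(u)=uR(u^2)$. The polynomial $u(R(u^2)-R(-t^2))/(u^2+t^2)$ has degree less than $l$, so it is orthogonal to $p_l$. Hence

$$\mathbb E_d\frac{u\,p_l(u)}{u^2+t^2}=\frac1{R(-t^2)}\,\mathbb E_d\frac{p_l(u)^2}{u^2+t^2}.$$

All zeros of $R$ are positive, so these terms have the same sign for every $t$. For fixed $t$ we have $|R(-t^2)|\le C^l$, while $\mathbb E_dp_l^2\ge C^{-1}l^{2-d}$. Keeping a single term gives $|\lambda_l|\ge e^{-Cl}$.

The logistic function is a constant plus a rescaled tanh. For softplus, $\lambda_0>0$, and (S25) gives $\lambda_l^{(d)}(\sigma)=\lambda_{l-1}^{(d+2)}(\sigma')/d$. This reduces the claim to the logistic case. ∎

### S5.2 Proof of Proposition 5.2

Let $Y$ range over an orthonormal basis of $V$ made of harmonics, and let $l$ denote the degree of $Y$. With independent uniform signs $s_Y$, put

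$$g=\sum_Ys_Yg_lY,\qquad g_l=\varepsilon_1e^{-\sqrt l}.$$

For small $\varepsilon_1>0$, (R1) holds for every choice of signs.

*(i)* We count sign patterns, as in [21]. Warren's theorem [20] states that $D\ge v$ real polynomials of degree at most $k+1$ in $v$ variables realize at most $(4e(k+1)D/v)^v$ patterns of nonzero signs.

Apply it to the polynomials $\sum_ic_iY(y_i)$ for $Y\in V_k$, with $v=n(d+1)$ and $k=\lceil(n\log^2n)^{1/(d-1)}\rceil$. Then $D=\dim V_k\asymp n\log^2n$, and the number of patterns is $e^{O(n\log n)}\le2^{D/2}$. By Borel–Cantelli, almost surely no network realizes $(s_Y)_{Y\in V_k}$ once $n$ is large.

The coefficient of $f_n-f$ along $Y$ is

$$\lambda_l\Big(\frac1n\sum_ic_iY(y_i)-s_Yg_l\Big).$$

So every network has error at least $\sqrt{c_0}\,g_ke^{-b(1+k)^q}$. Since $q>1$ is arbitrary, (i) follows.

*(ii)* Fix $Y$ and all the signs except $s_Y$. Let $f^\pm$ be the two resulting targets, and let $z_i^\pm(t)$ be the two trajectories from the same initialization. Put $\Delta^2=n^{-1}\sum_i|z_i^+-z_i^-|^2$.

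By Assumption 2.2 and (S16), almost surely $1+\max_i|c_i^\pm(t)|\le R_n=o(\log n)$ for $t\le T_n$. A Taylor expansion of $c\tilde U^\pm$ between $z_i^+$ and $z_i^-$ gives

$$\frac12\frac d{dt}\Delta^2\le-\langle r^+-r^-,f_n^+-f_n^-\rangle_{L^2(\mu)}+CR_n\big(\|U^+\|_{C^2}+\|U^-\|_{C^2}\big)\Delta^2.$$

Since $f_n^+-f_n^-=(r^+-r^-)+(f^+-f^-)$, the first term is at most $\frac14\|f^+-f^-\|^2$. By Gronwall's inequality, (S16) and $\|Y\|_{C^1}\le Cl^d$,

$$\Big|\int cY\,d(\nu_t^+-\nu_t^-)\Big|\le e^{CR_n}l^{2d}\sqrt t\,|\lambda_l|\,g_l. \tag{S26}$$

The coefficients of $g^+$ and $g^-$ along $Y$ differ by $2g_l$. Thus, whenever the right side of (S26) is at most $g_l$, one of the two residuals has norm at least $\sqrt{c_0}\,|\lambda_l|g_l/2$.

Take $n=\lfloor|\lambda_l|^{-1/(\xi+\eta/2)}\rfloor$ and $t=n^{2\xi}$. Since $|\lambda_l|\le Ce^{-5al}$, we have $l=O(\log n)$ and $g_l=n^{-o(1)}$. The right side of (S26) is then at most $n^{-\eta/2+o(1)}g_l$.

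Hence, for almost every initialization and all large $l$ with $\lambda_l\ne0$, the error at time $t$ exceeds $n^{-\xi-\eta}$ with probability at least $1/2$ over the signs. By the reverse Fatou lemma, this happens for infinitely many $l$ with probability at least $1/2$. Fubini's theorem provides a fixed choice of signs for which (ii) holds.

*(iii)* The same computation applies to (3), with $\rho_{\rm in}$ in place of the empirical measure and (S14) in place of (S16). Compact support allows us to replace $R_n$ by a constant. Take $t=|\lambda_l|^{-3/2}$. For some choice of signs, $\|f_0(t)-f\|\ge t^{-2/3-o(1)}$ along a sequence of times tending to infinity. A decreasing integrable function is $o(1/t)$, so (R3) fails. ∎
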